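# The Exact Price of Rescaling a Cross-Validatory Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Tong (1998) select the bandwidth of a locally linear estimator by validating a fit to $m$ of the $n$ observations, and then multiply it by $(m/n)^{1/5}$. We determine how far this last step can be improved when $n/m\to r>1$ and the regression function, in the interior of the estimation interval, is only Hölder of order $s<2$. The regressors are geometrically absolutely regular, and the errors form a short-memory Gaussian process independent of them.

Consider any rule which extrapolates, subject to a weak stability condition, the bandwidths selected at training sizes between $\sqrt n$ and $m$. For a Baire-generic regression function, the ratio of its squared error to that of the best bandwidth has upper limit at least an explicit constant $C(r)>1$. For the Gaussian kernel this bound is exact, and every factor $(m/n)^\gamma$ with $0\le\gamma\le1$ attains it. The constant is then about $1.350$ for $m=2n/3$, and about $1+0.73/V$ for $V$-fold cross-validation with large $V$. Extrapolating the criterion instead of its minimizer removes the loss.

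*Some key words:* bandwidth; extrapolation; locally linear regression; lower bound; $V$-fold cross-validation.

## 1 Introduction

This paper has two aims. One is a lower bound for methods which select bandwidths on parts of a sample and extrapolate them to the whole. The other is to show that, for the Gaussian kernel, the rule of Yao and Tong (1998) attains this bound exactly.

Validating a fit to $m$ observations finds a bandwidth suited to $m$ observations. For a smooth curve the best bandwidth is proportional to $m^{-1/5}$, so the factor $(m/n)^{1/5}$ converts it to sample size $n$. This device appears in Marron (1987) and underlies bagged cross-validation (cf. Hall and Robinson 2009, Barreiro-Ures *et al.* 2021). Wang and Lindsay (2015) consider more refined extrapolations. Yao and Tong justify the factor for dependent data when the curve has three continuous derivatives. Leave-out cross-validation, however, is asymptotically optimal under Hölder continuity alone (Härdle and Marron 1985, Härdle and Vieu 1992). One may hope that the cheaper method can match this, for instance by estimating the exponent from several training sizes.

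Existing results leave a gap even when no rescaling is done. Oracle inequalities for data splitting compare with the best fit to $m$ observations (cf. Györfi *et al.* 2002, Chapter 7). For risks made up of a squared bias and a variance proportional to $1/n$, this limits the loss to a factor $n/m$. For $V$-fold cross-validation that factor is $1+1/(V-1)$. In the other direction, Arlot (2008) gives a regressogram example in which the excess loss is of order $V^{-2}$. We know of no exact constant for kernel estimators, and of no lower bound covering general extrapolation rules.

Theorem 1 supplies both. The lower bound exploits the fact that the optimal bandwidth can jump as the sample size grows, which Marron and Wand (1992) observed in density estimation. We add to a smooth curve an oscillation which is not quite worth estimating from $m$ observations. The selected bandwidths then fail, to first order, to reveal its frequency. The matching upper bound says that no mixture of frequencies is worse than this single one. Two complements follow: large losses occur only at a small proportion of sample sizes when $r$ is moderate (Theorem 2), and they can be avoided without further kernel evaluations (Theorem 3).

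We treat constant bandwidths. Our conditions allow the regressors and errors of Yao and Tong's Examples 1 and 2, but not the autoregression of their Example 3.

The selectors and the main results are in §2, and §3 gives numerical values. The regularity conditions and two supporting theorems are in §4.

## 2 Bandwidth selectors

### 2.1 Locally linear regression

Let $Y_t=f(X_t)+\epsilon_t$. Here $\{X_t\}$ is stationary with marginal density $p$, and $\{\epsilon_t\}$ is a stationary Gaussian process with variance $\sigma^2$, independent of $\{X_t\}$. Write $\hat f_{k,h}$ for the locally linear estimator with kernel $K$ and bandwidth $h$ based on the first $k$ observations. It is set to $0$ where it is not uniquely defined.

Let $w$ be the indicator of a compact interval $I$, and let $J$ be a nondegenerate compact interval in the interior of $I$. Fix a function $f_0$ with bounded continuous derivatives of orders $0$ to $3$, such that $f_0''$ is not identically zero on $I\setminus J$. For $0<s<2$, let $\mathcal F_s$ consist of the functions $f_0+f_1$, where $f_1$ belongs to the closure, in the Hölder norm of order $s$, of the $C^\infty$ functions supported in $J$. This is a complete metric space. A property holds for *generic* $f$ if it holds on a dense $G_\delta$ subset.

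At sample size $k$ we search over $H_k=[k^{-\alpha_1},k^{-\alpha_2}]$, where
$$0<\alpha_2<\frac{s}{4s+2},\qquad \frac1{2s+1}<\alpha_1<1. \tag{2.1}$$
Like Yao and Tong, we judge a bandwidth $\hat h$ on a post sample. Put
$$M_n(h)=\frac1n\sum_{t=n+1}^{2n}\{\hat f_{n,h}(X_t)-f(X_t)\}^2w(X_t),\qquad \Lambda_n=\frac{M_n(\hat h)}{\inf_{h\in H_n}M_n(h)}.$$

The deterministic counterpart of $M_n$ is built from
$$S_j(x)=\int z^jK(z)p(x+hz)\,dz,\qquad T_j(x)=\int z^jK(z)p(x+hz)\{f(x+hz)-f(x)\}\,dz.$$
With $v=\sigma^2|I|\int K^2$, define
$$b_h=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2},\qquad B(h)=\int_I b_h^2\,p,\qquad R_k(h)=B(h)+\frac v{kh}. \tag{2.2}$$

### 2.2 Bandwidth selection

Suppose that $n/m\to r\in(1,\infty)$. For $\sqrt n\le k\le m$, let $\hat h_k$ be a measurable minimizer over $H_k$ of
$$\mathrm{ECV}_k(h)=\frac1{n-m}\sum_{t=m+1}^n\{Y_t-\hat f_{k,h}(X_t)\}^2w(X_t),$$
or any point of $H_k$ if there is no minimizer.

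An *extrapolation rule* is a bandwidth
$$\hat h=\psi_n(\hat h_k:\sqrt n\le k\le m)\in H_n,$$
where $\psi_n$ is a nonrandom measurable map. We call it *stable* if, for any two sequences of arguments,
$$\max_k|\log(h_k/h_k')|\to0\quad\text{implies}\quad\log\{\psi_n(\mathbf h)/\psi_n(\mathbf h')\}=o(\log n).$$
This only forbids a vanishing relative change in the inputs from moving the output by a power of $n$. For example, extrapolating the line through $(\log k,\log\hat h_k)$ at $k=\lfloor m/2\rfloor$ and $k=m$ is stable. So are the *power rules*
$$\hat h=(m/n)^\gamma\,\hat h_m,\qquad 0\le\gamma\le1. \tag{2.3}$$
Values outside $H_n$ are moved to its nearest endpoint. Yao and Tong's rule has $\gamma=1/5$.

### 2.3 Asymptotic efficiency

Let $\kappa(t)=\int K(z)\cos(tz)\,dz$, and define
$$\beta(t)=\{1-\kappa(t)\}^2,\qquad q=\max_{t>0}t\{1-\beta(t)\},\qquad \frac1{C(r)}=\inf_{t>0}\Big\{\beta(t)+\frac q{rt}\Big\}. \tag{2.4}$$
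Our kernels have $K'\in L^1$. Hence $t\kappa(t)\to0$, and $t\{1-\beta(t)\}\to0$, as $t\to\infty$. The maximum $q>0$ is therefore attained at some $t_1$, and taking $t=t_1$ shows that $C(r)>1$.

**Theorem 1.** Assume conditions (C1)–(C4) of §4.

(i) For every stable extrapolation rule, generic $f\in\mathcal F_s$ satisfy $\limsup_n\Lambda_n\ge C(r)$ almost surely.

(ii) If $K$ is Gaussian, then for every power rule (2.3) and every $f\in\mathcal F_s$, $\limsup_n\Lambda_n\le C(r)$ almost surely.

Thus, for the Gaussian kernel, Yao and Tong's rule is minimax among stable rules, and its upper limit is generically equal to $C(r)$.

**Proof of Theorem 1.** (i) Fix $\eta\in(0,1/2)$ and $N$. Let $\mathcal O$ be the set of $f\in\mathcal F_s$ such that, for some $n\ge N$,
$$P_f\Big\{M_n(\hat h)>(1-2\eta)C(r)\inf_{H_n}M_n\Big\}>1-\eta. \tag{2.5}$$
It suffices to show that $\mathcal O$ is open and dense. By Baire's theorem the intersection of these sets over $N$ and rational $\eta$ is then a dense $G_\delta$. For $f$ in this intersection, each event in (2.5) has probabilities with upper limit one, so it occurs infinitely often almost surely.

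*Openness.* For fixed data, $M_n(\hat h)$ is continuous in $f$ and $\inf M_n$ is upper semicontinuous. So the indicator of the event in (2.5) is lower semicontinuous in $f$. The errors have a nonzero spectral density, so their covariance matrix is nonsingular. The conditional density of the responses given the regressors is thus continuous in $f$. By Fatou's lemma the probability in (2.5) is lower semicontinuous.

*Density.* Let $f^\circ=f_0+f_1$ with $f_1\in C^\infty$ supported in $J$. Such functions are dense. With $\sigma_0^2=\int z^2K$, put
$$c^\circ=\frac{\sigma_0^4}4\int_I(f^{\circ\prime\prime})^2p>0,\qquad R_k^\circ(h)=c^\circ h^4+\frac v{kh},\qquad h_k^\circ=\Big(\frac v{4c^\circ k}\Big)^{1/5}.$$
Take $\delta_0$ from Theorem 4, and fix
$$\tfrac15<\zeta_1<\zeta_2<\min\{\tfrac15+\delta_0,\ (2s+1)^{-1}\}.$$
For each large $n$ choose $\omega\in\{n^{\zeta_1},n^{\zeta_2}\}$ such that
$$|\log\{\omega\,\psi_n(\mathbf h^\circ)\}|\ge\tfrac12(\zeta_2-\zeta_1)\log n. \tag{2.6}$$
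Fix $\chi\in C^\infty$ supported in $J$ with $\int\chi^2p=1$, and let
$$f(x)=f^\circ(x)+\sqrt{2a}\,\chi(x)\cos\omega x,\qquad a=(1-\eta)\frac{v\omega}{qm}. \tag{2.7}$$
The perturbation has Hölder norm $O(\sqrt a\,\omega^s)\to0$. It remains to verify (2.5) for this $f$ when $n$ is large.

We have $n^{-\delta_0}a=o(n^{-4/5})$, whereas $R_k^\circ\ge cn^{-4/5}$ for $k\le n$. Theorem 4 and Lemma 1(ii) therefore give, uniformly in $k$ and $h$,
$$\mathrm{ECV}_k(h)-\hat\sigma^2-a=R_k^\circ(h)\{1+o_p(1)\}-a\{1-\beta(h\omega)\}, \tag{2.8}$$
$$M_n(h)=R_n^\circ(h)\{1+o_p(1)\}+a\beta(h\omega), \tag{2.9}$$
where $\hat\sigma^2$ does not depend on $h$. Now
$$a\{1-\beta(h\omega)\}=(1-\eta)\frac v{mh}\cdot\frac{h\omega\{1-\beta(h\omega)\}}q .$$
This is always at most $(1-\eta)v/(kh)$, and it is $o\{1/(kh)\}$ when $h\omega\to\infty$.

Consequently the right side of (2.8) is at least $\{\eta-o_p(1)\}R_k^\circ(h)$ everywhere, and equals $R_k^\circ(h_k^\circ)\{1+o_p(1)\}$ at $h_k^\circ$. With probability tending to one, all the ratios $\hat h_k/h_k^\circ$ thus lie in a fixed compact subset of $(0,\infty)$. On that range $h\omega\to\infty$ and the last term of (2.8) is negligible. Hence
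$$\max_k|\log(\hat h_k/h_k^\circ)|\xrightarrow{P}0.$$
Stability and (2.6) now imply $|\log(\hat h\omega)|\to\infty$ in probability.

Writing $t=h\omega$, we have
$$\frac v{nh}=a\,\frac{q\{1+o(1)\}}{(1-\eta)rt}.$$
Since $\beta(t)\to1$ as $t\to\infty$, (2.9) gives $M_n(\hat h)\ge a\{1-o_p(1)\}$. On the other hand, for fixed $t$ the bandwidth $t/\omega$ eventually lies in $H_n$, and $(t/\omega)^4=o(a)$. So
$$\inf_{H_n}M_n\le\frac{a\{1+o_p(1)\}}{(1-\eta)C(r)}.$$
These two bounds prove (2.5).

(ii) Take $B^*$ from Lemma 1(i), and put $R_k^*(h)=B^*(h)+v/(kh)$. By Theorem 4 and the Borel–Cantelli lemma, almost surely and uniformly in $h$,
$$\mathrm{ECV}_m-\hat\sigma^2=R_m^*\{1+o(1)\},\qquad M_n=R_n^*\{1+o(1)\}. \tag{2.10}$$
Lemma 1(i) gives $\inf_{h>0}R_k^*=O(k^{-2s/(2s+1)})$. For $h=O(k^{-\alpha_1})$ we have $R_k^*\ge ck^{\alpha_1-1}$. Since $B^*$ is increasing, for $1/h=O(k^{\alpha_2})$ we have $R_k^*\ge ck^{-4\alpha_2}$. By (2.1) both bounds are of larger order than the infimum.

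So the infimum over $H_k$ is eventually the global one, and the truncation in (2.3) is eventually inactive. In particular,
$$R_m^*(\hat h_m)=\{1+o(1)\}\inf_{h>0}R_m^*(h). \tag{2.11}$$
Apply Theorem 5(ii) with $F=R_m^*$, $g=\hat h_m$ and $\lambda=r^{-\gamma}$. Replacing $n/m$ by $r$ costs a factor $1+o(1)$, because $\log B^*$ is Lipschitz in $\log h$ by (4.9). ∎

**Remark 1.** The restriction $s<2$ is necessary. If $f_1''\in L^2$, Lemma 1(i) and Theorem 4 show that the power rules satisfy $\Lambda_n\to\Gamma(r^{\gamma-1/5})$, where
$$\Gamma(y)=\tfrac15y^{-4}+\tfrac45y.$$
This limit is $1$ at $\gamma=1/5$, in agreement with Yao and Tong.

The next result limits how often large losses can occur. Put
$$D(\lambda)=1-\frac1{r\lambda}+\frac{1-\lambda^4}4.$$
This function is positive on $[1/r,1]$ and has its unique maximum at $\lambda=r^{-1/5}$.

**Theorem 2.** Assume (C1)–(C4) with the Gaussian kernel. For every power rule and every $f\in\mathcal F_s$, almost surely
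$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\log\Lambda_n}n\le\log A_\gamma(r),\qquad A_\gamma(r)=\max_{\pi\in\mathbb R}r^\pi\{1-D(r^{-\gamma})\pi\}.$$
The finitely many undefined terms are omitted from the sum.

**Proof of Theorem 2.** The function $\xi(x)=\log\inf_hR^*_{e^x}(h)$ is nonincreasing and 1-Lipschitz. Put $x=\log n$, $L=\log r$ and $\pi_n=v/\{m\hat h_mR_m^*(\hat h_m)\}$. By (2.10), (2.11) and Theorem 5(i),
$$\log\Lambda_n\le\log A_\gamma(r)-L\pi_n+\xi(x-L)-\xi(x)+o(1).$$
For fixed $\delta>0$ we have $R^*_{me^{-\delta}}(\hat h_m)=R_m^*(\hat h_m)\{1+(e^\delta-1)\pi_n\}$. Hence
$$(e^\delta-1)\pi_n\ge\xi(x-L-\delta)-\xi(x-L)-o(1).$$
By comparison with an integral, for fixed $u,u'$ the logarithmic average of $\xi(x-u)-\xi(x-u')$ is $(u-u')\bar\pi_N+o(1)$, where $\bar\pi_N=\{\xi(0)-\xi(\log N)\}/\log N\in[0,1]$. The upper limit in the theorem is therefore at most
$$\log A_\gamma(r)+L\{1-\delta/(e^\delta-1)\}.$$
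Let $\delta\to0$. ∎

The loss in Theorem 1 comes from keeping only the minimizers of the criteria. A correction of the criterion, in the spirit of Burman (1989) and Arlot (2008), avoids it.

**Theorem 3.** Assume (C1)–(C4). Let $\hat h$ minimize over $H_n$
$$\mathrm{ECV}_m(h)+(1-m/n)\{\mathrm{ECV}_m(h)-\mathrm{ECV}_{\lfloor m/2\rfloor}(h)\}.$$
Then $\Lambda_n\to1$ almost surely for every $f\in\mathcal F_s$.

**Proof of Theorem 3.** By Theorem 4 and the Borel–Cantelli lemma, this criterion equals $\hat\sigma^2+R_n(h)\{1+o(1)\}$, and $M_n(h)=R_n(h)\{1+o(1)\}$, uniformly on $H_n$. ∎

For each $h$, this criterion uses only the $m(n-m)$ kernel values already needed for $\mathrm{ECV}_m$.

## 3 Numerical illustrations

For the Gaussian kernel $\beta(t)=(1-e^{-t^2/2})^2$. In this case $t_1\approx1.210$, $q\approx0.884$ and $\phi:=1-\beta(t_1)\approx0.731$. The table contains evaluations of the formulas of §2, not simulation results.

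| $r$ | $10/9$ | $5/4$ | $3/2$ | $2$ |
|---|---|---|---|---|
| smooth $f$, no rescaling: $\Gamma(r^{-1/5})$ | 1.001 | 1.004 | 1.014 | 1.045 |
| bound on the average: $A_{1/5}(r)$ | 1.001 | 1.004 | 1.013 | 1.039 |
| bound on the average: $A_0(r)$ | 1.001 | 1.006 | 1.021 | 1.061 |
| exact worst case: $C(r)$ | 1.080 | 1.179 | 1.350 | 1.677 |

**Example 1.** Yao and Tong use the Gaussian kernel with $m=2n/3$. For generic $f\in\mathcal F_s$, the excess error of their rule has upper limit about 35%, and no stable rule has a smaller worst case. The geometric average of $\Lambda_n$, in the sense of Theorem 2, is nevertheless asymptotically below $1.014$ for every $f\in\mathcal F_s$. We do not know whether $A_{1/5}(r)$ is the best constant for this average.

**Example 2.** Theorem 4 allows arbitrary disjoint training and validation sets. Hence (2.8) and (2.10) also hold for the $V$-fold criterion, with $V$ fixed and nonrandom folds whose sizes differ by at most one. Theorems 1 and 2 then apply with $\gamma=0$ and $r=V/(V-1)$. By (4.7) below, the exact worst-case ratio is
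$$C\{V/(V-1)\}=1+\phi/V+O(V^{-2}).$$
For five folds the excess is about 18%, against 0.4% for smooth curves.

## 4 Asymptotic properties

Theorem 4 reduces the statistical problem to a deterministic one, and Theorem 5 solves the latter. The letter $c$ stands for positive constants whose values may change. The conditions are as follows.

(C1) $\{X_t\}$ is strictly stationary and absolutely regular with geometrically decaying coefficients, and $P(X_0=X_j)=0$ for $j\ge1$. The density $p$ is bounded, and is positive and twice continuously differentiable on a neighbourhood of $I$.

(C2) $\{\epsilon_t\}$ is a centred stationary Gaussian process, independent of $\{X_t\}$, with $\sigma^2>0$ and absolutely summable autocorrelations $\rho_j$.

(C3) $K$ is the standard Gaussian density, or a symmetric Lipschitz density with bounded support.

(C4) $0<s<2$, (2.1) holds, and $n/m\to r\in(1,\infty)$.

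For disjoint nonrandom sets $\mathcal T,\mathcal V\subset\{1,\dots,2n\}$, let $\hat f_h$ be the fit to the observations in $\mathcal T$. Let $\mathrm{CV}(h)$, $M(h)$ and $\hat\sigma^2$ be the averages over $t\in\mathcal V$ of $w(X_t)$ times $\{Y_t-\hat f_h(X_t)\}^2$, $\{\hat f_h(X_t)-f(X_t)\}^2$ and $\epsilon_t^2$, respectively.

**Theorem 4.** Assume (C1)–(C4). There is $\delta_0\in(0,\alpha_2/2)$, depending only on $s$ and $\alpha_2$, with the following property. Fix $A>1$ and $\eta>0$, and suppose that $k=|\mathcal T|\ge\sqrt n$ and $|\mathcal V|\ge n/A$. Then with probability $1-O(n^{-A})$,
$$|M(h)-R_k(h)|+|\mathrm{CV}(h)-\hat\sigma^2-R_k(h)|\le\frac\eta{kh}+n^{-\delta_0}R_k(h)$$
for all $h\in[k^{-\alpha_1}/A,\ Ak^{-\alpha_2}]$. This is uniform in $\mathcal T$, in $\mathcal V$ and over bounded subsets of $\mathcal F_s$.

Call $B^*$ *spectral* if $B^*(h)=\int\beta(h\omega)\,d\mu(\omega)$ for a nonzero finite measure $\mu$ on $(0,\infty)$, or if $B^*(h)=ch^4$.

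**Theorem 5.** Let $K$ be Gaussian, $r>1$, $\lambda\in[1/r,1]$, $u>0$ and $B^*$ spectral. Put
$$F(h)=B^*(h)+\frac uh,\qquad G(h)=B^*(h)+\frac u{rh}.$$
Suppose that $(1-\eta)F(g)\le\inf_{h>0}F(h)$, and let $\pi=u/\{gF(g)\}$. Then, as $\eta\to0$, uniformly in $B^*$, $u$, $g$ and $\lambda$,

(i) $G(\lambda g)\le\{1-D(\lambda)\pi+O(\sqrt\eta)\}F(g)$;

(ii) $G(\lambda g)\le\{C(r)+o(1)\}\inf_{h>0}G(h)$.

We give three lemmas before proving these theorems.

**Lemma 1.** Assume (C1) and (C3), and let $h\to0$.

(i) For each $f\in\mathcal F_s$ there is a spectral $B^*$ with $B(h)\sim B^*(h)$ and $c^{-1}h^4\le B^*(h)\le ch^{2s}$. If $f_1''\in L^2$, we may take $B^*$ proportional to $h^4$.

(ii) For $f$ of the form (2.7), uniformly in $a>0$ and $\omega\ge1$,
$$B(h)=c^\circ h^4+a\beta(h\omega)+O\{(h+\omega^{-1})(h^4+a)\}.$$

**Proof.** The map $f\mapsto b_h=b_h[f]$ is linear and vanishes on linear functions. Uniformly on $I$, we have $S_0=p+O(h^2)$, $S_2=\sigma_0^2p+O(h^2)$ and $S_1,S_3=O(h)$. If $f$ has three bounded derivatives, Taylor's formula gives
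$$b_h[f]=\tfrac12h^2\sigma_0^2f''+O(h^3). \tag{4.1}$$
For any bounded $f$, with $U_j(x)=\int z^jK(z)(pf)(x+hz)\,dz$, we have
$$f+b_h[f]=\{p^{-1}+O(h^2)\}U_0+O(h)U_1. \tag{4.2}$$

(i) Put $g=\sqrt p\,f_1$, $K_h=h^{-1}K(\cdot/h)$ and $L_h(x)=\int zK(z)g(x+hz)\,dz$. Write $pf_1=\sqrt p\,g$ in (4.2) and expand $\sqrt p$ about $x$. Together with (4.1) for $f_0$, this gives
$$\sqrt p\,b_h[f]=K_h*g-g+O(h^2+h|L_h|)\quad\text{on }I.$$
Outside $I$, the function $K_h*g-g$ has $L^2$ norm $O(h^2)$.

By Plancherel's theorem there is a finite measure $\mu$ on $(0,\infty)$ such that
$$B_1(h):=\|K_h*g-g\|_2^2=\int\beta(h\omega)\,d\mu,\qquad\|L_h\|_2^2=\int\kappa'(h\omega)^2\,d\mu.$$
The Cauchy–Schwarz inequality and $\sin^2y\le2(1-\cos y)$ give $\kappa'^2\le2\sigma_0^2\beta^{1/2}$. Thus $\|L_h\|_2^2\le cB_1^{1/2}$, and
$$|B^{1/2}-B_1^{1/2}|\le c\,(h^2+hB_1^{1/4}).$$

If $\int\omega^4d\mu=\infty$, then $B_1/h^4\to\infty$ by Fatou's lemma, so $B\sim B_1$. Also $B_1=O(h^{2s})$, because $K$ is symmetric and $g$ is compactly supported and Hölder of order $s$. We take $B^*=B_1$.

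Otherwise $g$, and equivalently $f_1$, lies in the Sobolev space $W^{2,2}$. Taylor's formula with integral remainder shows that the maps $h^{-2}b_h:W^{2,2}\to L^2(I)$ are uniformly bounded. By (4.1) and density, $h^{-2}b_h[f]\to\frac12\sigma_0^2f''$ in $L^2(I)$. The limit is nonzero by the choice of $f_0$, so $B\sim ch^4$.

(ii) Let $g=f-f^\circ$. By (4.2), $b_h[g]=-\{1-\kappa(h\omega)\}g+O(h\sqrt a)$. Integration by parts gives $\int g^2p=a+O(a/\omega)$ and $\int f^{\circ\prime\prime}gp=O(\sqrt a/\omega)$. Add (4.1) for $f^\circ$, square and integrate. ∎

For the next two lemmas $K$ is Gaussian. We first record some properties of $\beta$. With $x=t^2/2$,
$$\frac{t\beta'(t)}{\beta(t)}=\frac{4x}{e^x-1}\le4,\qquad\frac{t\beta''(t)}{\beta'(t)}=1-2x+\frac{2x}{e^x-1}. \tag{4.3}$$
The second expression decreases from $3$. Therefore $\beta'(t)/t^3$ is decreasing, and so is $\beta'(\theta t)/\beta'(t)$ for each $\theta>1$.

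Put $d(t)=\beta(t)+t\beta'(t)$. The derivative of $t\{1-\beta(t)\}$ is $1-d(t)$, and
$$d(t)-1=e^{-x}\{(4x-1)(1-e^{-x})-1\}.$$
The expression in braces changes sign once, at a point $x_1=t_1^2/2\in(0.73,0.74)$. It follows that
$$d\ge1\text{ on }[t_1,\infty),\qquad\phi=1-\beta(t_1)=t_1\beta'(t_1)>0.72,\qquad q=t_1^2\beta'(t_1).$$
The second expression in (4.3) is still positive at $x=0.74$, so $\beta$ is convex on $[0,t_1]$.

For $t\ge t_1$, the inequality $\beta(t)+q/t\ge1$ gives
$$\beta(t)+\frac q{rt}\ge1-\Big(1-\frac1r\Big)\frac q{t_1}=\beta(t_1)+\frac q{rt_1}.$$
So the infimum in (2.4) is attained at the unique $t_r<t_1$ with $t_r^2\beta'(t_r)=q/r$. Write
$$C=C(r)=\frac1{d(t_r)},\qquad\theta=\frac{t_1}{t_r},\qquad\nu=\frac{C\theta}r.$$
Then $r=\theta^2\beta'(t_1)/\beta'(t_r)\ge\theta^2$.

**Lemma 2.** We have $\nu\ge1$. Moreover, for $\lambda\in[1/r,1]$ and $0<t\le y/\theta$,
$$\beta(\lambda y)+\frac{y\beta'(y)}{r\lambda}+\nu\beta(\theta t)-C\beta(t)\le\nu\,d(y). \tag{4.4}$$

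**Proof.** Let $\Psi(t)=\nu\beta(\theta t)-C\beta(t)$. Then
$$\Psi'(t)=C\beta'(t)\Big\{\frac{\theta^2\beta'(\theta t)}{r\beta'(t)}-1\Big\},$$
so $\Psi$ increases up to $t_r$ and decreases afterwards. Its maximum is
$$\Psi(t_r)=\nu-C\Big\{\frac{\theta\phi}r+\beta(t_r)\Big\}=\nu-1,$$
since $\theta\phi=q/t_r$. As $\Psi(0)=0$, we obtain $\nu\ge1$.

If $y\ge t_1$, the left side of (4.4) is at most $d(y)+\nu-1$. This is at most $\nu d(y)$, because $d(y)\ge1$.

If $y<t_1$, then $t\le y/\theta<t_r$. Using $C\ge1$ and $\theta\le r$,
$$\Psi(t)\le\Psi(y/\theta)\le\nu\beta(y)-\beta(y/r).$$
Convexity gives $\beta(\lambda y)-\beta(y/r)\le(\lambda-1/r)\,y\beta'(y)$. The left side of (4.4) is therefore at most
$$\nu\beta(y)+\Big(\lambda+\frac1{r\lambda}-\frac1r\Big)y\beta'(y).$$
The bracket is convex in $\lambda$ and equals $1$ at both ends of $[1/r,1]$, so it is at most $\nu$. ∎

**Lemma 3.** $\Gamma(y)\le C(r)$ for $1/\theta\le y\le r^{4/5}$.

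**Proof.** Since $\Gamma$ is convex, we need only check the endpoints.

The ratio $d(t)/t$ increases on $(0,t_1]$, and $d(t_1)=1$, so $C\ge\theta$. Also $d(t_r)\le5\beta(t_r)\le5x_1^2\theta^{-4}$, so $C\ge\theta^4/3$. If $\theta^3\le3$, convexity in $\theta$ gives
$$\Gamma(1/\theta)/\theta=(\theta^3+4\theta^{-2})/5\le1. \tag{4.5}$$
If $\theta^3\ge3$, then $\theta^5>6$ and
$$\Gamma(1/\theta)/\theta^4=(1+4\theta^{-5})/5\le1/3. \tag{4.6}$$
In either case $\Gamma(1/\theta)\le C$.

Differentiating (2.4) with respect to $r$ gives
$$rC'(r)=\frac{C^2q}{rt_r}=\nu\phi C\ge\phi C. \tag{4.7}$$
Using $\beta(t)\le t^4/4$ in (2.4) gives $C\ge\frac45(r/q)^{4/5}$. Since $q=t_1\phi$ and $\phi/t_1^4>0.72/(4\cdot0.74^2)>(4/5)^5$, we find
$$rC'(r)\ge\tfrac45(\phi/t_1^4)^{1/5}r^{4/5}\ge\tfrac{16}{25}r^{4/5}.$$
Integrating from $C(1)=1$ yields $C(r)\ge\frac15+\frac45r^{4/5}\ge\Gamma(r^{4/5})$. ∎

**Proof of Theorem 4.** Put $\ell=\log n$ and $s'=\min(s,1)$. Every event below has probability $1-O(n^{-A'})$ for all $A'$, so we may intersect polynomially many of them.

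Cut the time axis into blocks of length $\lceil\ell^2\rceil$. By the coupling lemma of Berbee (1979), the odd blocks coincide with independent copies except with probability $O(ne^{-c\ell^2})$, and so do the even blocks. For bounded nonrandom $g$, Bernstein's inequality for the block sums then gives
$$\Big|\sum_{i\in\mathcal T}\{g(X_i)-Eg(X_0)\}\Big|\le\ell^5\big[\{kEg^2(X_0)\}^{1/2}+\|g\|_\infty\big]. \tag{4.8}$$
The same holds for sums over $\mathcal V$, and for functions of $(X_i,X_{i+j})$ with $j$ fixed.

*The design.* Let $z=(X_i-x)/h$. For $j\le2$, apply (4.8) to
$$z^jK(z),\qquad|z|^jK(z),\qquad z^jK^2(z),\qquad z^jK(z)\{f(X_i)-f(x)\}.$$
These functions are Hölder in $(x,h)$ with polynomially bounded constants. A grid of polynomial size therefore makes the bounds uniform in $h$ and in $x$ within distance one of $I$.

The empirical versions of $S_j$ and $T_j$ have errors $O\{\ell^5(kh)^{-1/2}\}$ and $O\{\ell^5h^{s'}(kh)^{-1/2}\}$, and $T_j=O(h^{s'})$. So the conditional bias $\hat b_h$ of $\hat f_h$ satisfies
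$$\sup_I|\hat b_h-b_h|=O\{\ell^5h^{s'}(kh)^{-1/2}\}.$$
For $x\in I$, the weight of $Y_i$ in $\hat f_h(x)$ is $K(z)\{1+o(1)+o(1)z\}/\{khp(x)\}$.

Let $W_{ti}$ be this weight at $x=X_t$, multiplied by $w(X_t)$, for $t\in\mathcal V$ and $i\in\mathcal T$. Let $\mathbf b_t=w(X_t)\hat b_h(X_t)$ for $t\in\mathcal V$. All other entries of $W$ and $\mathbf b$ are zero. The entries of $W$ are $O\{1/(kh)\}$, its absolute row sums are $O(1)$, and its absolute column sums are $O(n/k)$. In particular $\|W\|_{\rm op}^2=O(n/k)$.

Now apply (4.8) over $\mathcal V$ to $w/p$ and to $wb_h^2$, the latter on a grid of bandwidths. We have $E(wb_h^4)\le cB(h)$, $nR_k\ge c/h$ and $h=O(n^{-\alpha_2/2})$. For a small enough $\delta_0$ it follows that
$$\frac{\sigma^2\|W\|_F^2}{|\mathcal V|}=\frac{v+o(1)}{kh},\qquad\frac{\|\mathbf b\|^2}{|\mathcal V|}=B(h)+o\{n^{-\delta_0}R_k(h)\},$$
where $\|\cdot\|_F$ is the Frobenius norm.

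*The errors.* We have
$$|\mathcal V|\,M=\|W\epsilon+\mathbf b\|^2,\qquad|\mathcal V|\,(\mathrm{CV}-\hat\sigma^2-M)=-2\epsilon^\tau(W\epsilon+\mathbf b).$$
Condition on the design. The covariance matrix of $\epsilon$ has bounded operator norm. By the Hanson–Wright inequality (Rudelson and Vershynin 2013) and the Gaussian tail bound, a form $\epsilon^\tau Q\epsilon+\mathbf u^\tau\epsilon$ lies within $c\ell^2(\|Q\|_F+\|\mathbf u\|)$ of its mean, except with probability $O(e^{-\ell^2})$. Both displayed quantities thus differ from their conditional means by
$$O\{\ell^2(1+\|W\|_{\rm op})(\|W\|_F+\|\mathbf b\|)\}=O(\ell^2h^{1/2}\,nR_k).$$
For small $\delta_0$ this is $o(n^{1-\delta_0}R_k)$. The weights are Lipschitz in $h$ with polynomially bounded constants, so a grid again gives uniformity.

The two conditional means are
$$\|\mathbf b\|^2+\sigma^2\|W\|_F^2+\sigma^2\sum_{j\ne0}\rho_j\sum_{t,i}W_{ti}W_{t,i+j}\qquad\text{and}\qquad-2\sigma^2\sum_{j\ne0}\rho_j\sum_iW_{i+j,i}.$$
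In either inner sum, each $i\in\mathcal T$ contributes $O\{n/(k^2h)\}$. The inner sums are therefore $O\{n/(kh)\}$ uniformly in $j$.

Indices with $|X_i-X_{i+j}|>2h\ell$ contribute less than any power of $1/n$. For fixed $j\ne0$, the number of remaining indices is $o(k)$, by (4.8) and $P(X_0=X_j)=0$. As $\sum|\rho_j|<\infty$, both sums over $j$ are $o\{n/(kh)\}$. This proves the theorem. ∎

**Proof of Theorem 5.** Write $B$ for $B^*$. By rescaling we may assume $g=1$ and $F(1)=1$. Then $u=\pi\le1$ and $\inf F\ge1-\eta$. Also $\inf G\ge(1-\eta)/r$, so additive errors $o(1)$ suffice.

Linear inequalities for $\beta(\cdot\,\omega)$ and its derivative pass to $B$ by integration. They also pass to $h^4=\lim_{\omega\to0}4\omega^{-4}\beta(h\omega)$. Thus $B$ is increasing, $B'(h)/h^3$ is decreasing, and for all $h,h'>0$,
$$hB'(h)\le4B(h),\qquad B(h')-B(h)\le\tfrac14hB'(h)\{(h'/h)^4-1\}. \tag{4.9}$$
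Take $h=1$ and $h'=1\pm\sqrt\eta$, and use $F(h')\ge1-\eta$. This gives
$$B'(1)=\pi+O(\sqrt\eta). \tag{4.10}$$
Taking $h=1$ and $h'=\lambda$ now proves (i).

For (ii), note that $G(\lambda)\le F(1)=1$. If $\inf G$ is not attained, it equals $B(\infty)\ge\inf F\ge1-\eta$, and we are done. Otherwise let $h$ minimize $G$.

*Case 1: $h\le1/\theta$.* Integrate (4.4) with $y=\omega$ and $t=h\omega$, and use (4.10):
$$G(\lambda)+\nu B(\theta h)-CB(h)\le\nu F(1)+O(\sqrt\eta)\le\nu F(\theta h)+O(\sqrt\eta).$$
Since $\nu F(\theta h)=\nu B(\theta h)+C\pi/(rh)$, this says that $G(\lambda)\le CG(h)+O(\sqrt\eta)$.

*Case 2: $h>1/\theta$ and $\pi\le\eta^{1/4}$.* Here $G(h)\ge F(h)-\theta\pi\ge1-o(1)\ge G(\lambda)-o(1)$.

*Case 3: $h>1/\theta$ and $\pi>\eta^{1/4}$.* For every $h'\ge1$ we have $G(h')\ge1-\eta-D(1)\pi$. By (i), $G(r^{-1/5})\le1-D(r^{-1/5})\pi+O(\sqrt\eta)$, which is smaller when $\eta$ is small. Hence $h<1$. The equation $G'(h)=0$ then gives
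$$\pi/r=h^2B'(h)\ge h^5B'(1)=h^5\pi\{1+o(1)\}.$$
So $y=h/\lambda$ satisfies $1/\theta\le y\le r^{4/5}+o(1)$.

Moreover $hB'(h)=\pi/(rh)\le\frac45G(h)$ by the first part of (4.9). The second part gives
$$G(\lambda)-G(h)\le hB'(h)\{\tfrac14(y^{-4}-1)+y-1\}\le G(h)\{\Gamma(y)-1\},$$
because the expression in the first pair of braces is nonnegative. Lemma 3 completes the proof. ∎
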